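# Optimal Demand-Side Management for Multi-Session PHEV Charging in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—Controlled charging of plug-in hybrid electric vehicles (PHEVs) can flatten the load of low-voltage transformers (LVTs). Mou, Xing, Lin, and Fu proved that one pass of water filling is optimal when all vehicles plug in simultaneously, at one LVT, for one session each. We allow each vehicle any number of charging sessions, at arbitrary times and LVTs, with session-dependent power limits and battery bounds between trips. For $S$ sessions and $N$ slots, known in advance and with polynomially bounded integer data, we find an exact optimum deterministically in $(S+N)^{1+o(1)}$ time. The usual flow formulation can have order $SN$ arcs. A central coordinator computes energy quotas and reference curves, from which water filling recovers the schedule. With capacity limits and quadratic costs throughout a radial grid, the same time gives inverse-polynomial accuracy. Both results follow from an almost-linear-time minimum-cost flow algorithm for networks with implicitly given complete bipartite subgraphs, whose arcs have product capacities and zero cost.**

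***Index Terms*—Demand-side management (DSM), minimum-cost flow, plug-in hybrid electric vehicle (PHEV), smart grid, water filling.**

## I. Introduction

Uncontrolled PHEV charging tends to coincide with the household peak and can overload transformers. Since vehicles are usually parked for longer than they need to charge, DSM can move this load to quieter hours. A realistic plan must account for vehicles that come and go, use different chargers, and need enough energy for each trip.

Mou *et al.* [1, Theorem 1] solve the case of one LVT and a common arrival time. Each vehicle does water filling once, in order of departure, and the result is optimal. This fails for two vehicles with overlapping windows (Section IV). Reference [2] treats general availability by a decentralized iteration that converges in the limit, and [3] repeats water filling at each arrival without aiming at the offline optimum.

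Exact methods for general windows use the flow network of Horn [4], which has an arc for every session and every slot in its window. The scheduler in [5] is an example. Flows can now be computed in almost-linear time [6], [7], and a recent preprint announces near-linear time [8]. However, with $S$ sessions and $N$ slots, the network itself can have order $SN$ arcs.

Dense networks can sometimes be compressed. References [9] and [10] replace complete bipartite subgraphs by stars, which is valid when individual arc capacities do not bind. Here those capacities are the charger limits, and they do bind. Reference [11] gives sparse approximate networks for cardinality-based submodular functions. Reference [12] reaches high accuracy by repeatedly approximating a residual problem with a graph, at a cost polynomial in the size of each component, which here is a vehicle's set of slots.

In this paper, we remove the assumptions of a common arrival time, a single session, and a single LVT, and we avoid building the dense network. For polynomially bounded integer data, we prove three results.

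1. Minimum-cost flow with implicit zero-cost complete bipartite subgraphs of product capacities is solvable in time almost linear in the size of the description (Theorem 1).
2. Offline multi-session load flattening is solvable exactly in $(S+N)^{1+o(1)}$ time (Theorem 2). This is our extension of [1, Theorem 1]. The time is optimal up to the subpolynomial factor, since the input must be read.
3. The high-voltage transformer, which [1] leaves out, can be included together with capacity limits, to inverse-polynomial accuracy (Theorem 3).

Unlike [1], we need a central coordinator. Our outer iteration follows the scheme of [12]. Our inner iteration adapts the potential method of [6] and uses the data structure of [13]. The ingredient that is new, to our knowledge, is the replacement of dense subgraphs by stars with constraints on *shares* of flow, together with a fast solver for such constraints.

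Section II gives the model and the tools, Section III the algorithms and proofs, Section IV two examples, and Section V the conclusion.

## II. Preliminaries and Problem Formulation

We first describe the vehicles, then the networks and flow algorithms that we use, and finally the optimization problem.

### A. Model of Multi-Session Charging

List the time slots of all LVTs, one LVT after another, as $t=1,\ldots,N$. Slot $t$ has length $\ell_t>0$ and nonPHEV load $q(t)$. Write $\ell(C)=\sum_{t\in C}\ell_t$.

Each PHEV has a chronological list of sessions, and there are $S$ sessions in total. Session $s$ has a window $W_s$ of consecutive slots of one LVT and a power limit $c_s>0$. Its power satisfies

$$0\le p_s(t)\le c_s\quad(t\in W_s),\qquad p_s(t)=0\quad(t\notin W_s).\tag{1}$$

Let $E_s$ be the sum of $\sum_t\ell_tp_{s'}(t)$ over the vehicle's sessions $s'$ up to and including $s$. We require

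$$\underline b_s\le E_s\le\overline b_s.\tag{2}$$

For a vehicle's last session, both bounds equal its total energy need. The lower bounds cover the trips, and the upper bounds prevent overcharging. Since the state of charge is monotone within each session and each trip, bounds of this form keep it in range at all times. A piecewise-constant power limit is modeled by consecutive sessions.

### B. Networks With Bundles

*Definition 1:* A *bundle* consists of a set $A$ of tail nodes with positive integer weights $c_j$ and a set $B$ of head nodes with positive integer weights $\ell_t$. It stands for all arcs $(j,t)\in A\times B$, where $(j,t)$ has capacity $c_j\ell_t$ and cost zero.

A network has node supplies, bundles, and *ordinary* arcs with lower bounds, capacities, and costs. A node may belong to many bundles. The *size* $M$ is the number of nodes and ordinary arcs plus the sum of $|A|+|B|$ over the bundles.

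The *description* of a flow $x$ lists its values on the ordinary arcs and, for each bundle, the *quotas* and *references*

$$a_j=\sum_{t\in B}x_{jt},\qquad r_t=\sum_{j\in A}x_{jt}.$$

The *blocks* of an ordered list of length $K$ are the intervals given by the nodes of a balanced binary tree on the list. Every interval is a disjoint union of $O(\log K)$ blocks, and every element lies in $O(\log K)$ blocks.

### C. Flow Algorithms

Besides flow integrality, flow decomposition, and Hoffman's circulation theorem [14], we use two results. As in their sources, arithmetic is on words of polylogarithmic length.

*Fact 1 ([7, Theorem 1.1]):* In an ordinary network with at most $m$ arcs and integer data bounded by $m^{O(1)}$, an integral minimum-cost flow can be found deterministically in $m^{1+o(1)}$ time.

For the second result, consider a graph with at most $m$ edges, lengths $L_e>0$, and gradients $g_e$. Circulations may use edges in either direction. The *ratio* of a nonzero circulation $\Delta$ is $g^\top\Delta/\sum_eL_e|\Delta_e|$.

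*Fact 2 (the fully dynamic minimum-ratio cycle structure of [13], with its flow maintenance):* There is $\kappa=m^{-o(1)}\le1$ such that, given $\Gamma,\varepsilon>0$, a deterministic data structure maintains a circulation $f$, initially zero, under the following operations.

1. *Read* a value $f_e$, or *set* new values of $L_e$ and $g_e$.
2. *Push*: either certify that no circulation has ratio at most $-1/3$, or add to $f$ a circulation $\Delta$ of ratio at most $-\kappa$ with $\Gamma/2\le-g^\top\Delta\le\Gamma$. Then report a set of edges containing every $e$ for which $L_ef_e$ has moved by more than $\varepsilon$ since $e$ was last set or reported.

If all nonzero parameters have magnitude between $m^{-O(1)}$ and $m^{O(1)}$, then $T$ pushes produce at most $m^{o(1)}T\Gamma/(\kappa\varepsilon)$ reports. Initialization takes $m^{1+o(1)}$ time, and each operation or report takes amortized $m^{o(1)}$ time. Updates may depend on earlier answers.

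### D. Problem Formulation

The DSM problem is

$$\min\ \sum_{t=1}^N\ell_t\,y(t)^2,\qquad y(t)=q(t)+\sum_sp_s(t),\qquad\text{subject to (1), (2).}\tag{3}$$

The total energy is fixed, so subtracting a constant target from $y$ does not change the minimizers. Thus (3) contains problem (7) of [1]. By strict convexity, the optimal $y$ is unique. We assume that all data are integers bounded in magnitude by $(S+N)^{O(1)}$.

To obtain a network, create a node for each session and each slot. The last session of a vehicle has its total energy need as supply. Every other session $s$ receives an ordinary arc from the vehicle's next session. This arc carries $E_s$ and has the bounds (2).

Cut each window into blocks of the slot list. Each block gives a bundle, with the sessions that use it as tails and its slots as heads. Arc $(s,t)$ carries $\ell_tp_s(t)$, and each slot absorbs what it receives. The flows of this *charging network* are exactly the feasible schedules, and its size is $O((S+N)\log(2N))$.

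## III. Main Results

We begin with one bundle and then treat arbitrary networks of bundles. Next we solve (3) exactly, and finally we add the upstream grid.

### A. Water Filling for a Single Bundle

Algorithm 1 is the procedure of [1], run against the negated references.

> **Algorithm 1** Water Filling for a Bundle
>
> **Input:** quotas $a_j\in[0,c_j\ell(B)]$ and references $r_t$
> **Output:** $x_{jt}=\ell_tp_j(t)$
>
> 1. Set the levels $\xi(t)=-r_t/\ell_t$ and sort the heads by increasing level.
> 2. For each tail $j$ in turn, choose $\alpha$ so that $p_j(t)=\min\{c_j,\max\{0,\alpha-\xi(t)\}\}$ satisfies $\sum_t\ell_tp_j(t)=a_j$. Replace $\xi$ by $\xi+p_j$.

*Lemma 1:* Let all $a_j$ and $r_t$ be multiples of $1/Q$, where $Q$ is a positive integer.

1. Among all assignments within the capacities that have quotas $a_j$, the output minimizes $\sum_t(\sum_jx_{jt}-r_t)^2/\ell_t$. In particular, it meets the references whenever this is possible.
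2. Each $p_j$ is a nonincreasing step function of the sorted heads. There are at most $3|A|+|B|$ steps in total.
3. Each $p_j(t)$ has denominator at most $Q\ell(B)^2$. All steps can be listed in $O((|A|+|B|)\log^2M)$ arithmetic operations.

*Proof:* Property 1 is [1, Lemma 2] with slot lengths, and we include the argument. Suppose $p_j(t)>0$ and $p_j(t')<c_j$. Just after tail $j$ is processed, $\xi(t)\le\alpha\le\xi(t')$. Each later tail applies one nondecreasing map to all levels, so $\xi(t)\le\xi(t')$ still holds at the end. These are the optimality conditions for minimizing $\sum_t\ell_t\xi(t)^2$.

The same observation shows that the heads stay sorted, so $p_j$ is nonincreasing. Keep the heads in consecutive classes of equal level, starting from singletons. Tail $j$ raises the $k_j$ classes with $\alpha-c_j<\xi<\alpha$ to level $\alpha$, and we merge them. It has at most $k_j+2$ steps, and $\sum_jk_j\le|A|+|B|$. This proves Property 2.

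For each class $C$, the sum $\sum_{t\in C}\ell_t\xi(t)$ remains a multiple of $1/Q$. Indeed, a class charged at full rate gains an integer, and the merged class gains the rest of $a_j$. A value $p_j(t)$ other than $0$ or $c_j$ is a difference of two class levels, which gives the denominator bound.

Store the classes in a balanced tree with lengths, level sums, and lazy additions. The energy delivered for a given $\alpha$ is then computable in $O(\log M)$ operations. It is piecewise linear in $\alpha$, with breakpoints at the class levels and at these levels plus $c_j$. Two binary searches and an interpolation find $\alpha$. ∎

### B. Minimum-Cost Flow for Multiple Bundles

We first reduce to circulations. Move the lower bounds into the supplies. Add a root with an arc to each supply node and an arc from each demand node, with the supply or demand as capacity. Give these arcs a negative cost exceeding in magnitude the sum of all other absolute costs. The zero circulation is now feasible, and an optimal circulation saturates the new arcs exactly when the original problem is feasible.

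Suppose that we have the description of a feasible integral circulation. Realize each bundle by Algorithm 1. The *residual rate* of $(j,t)$ is $c_j-p_j(t)$ in the forward direction and $p_j(t)$ in the backward direction. By Lemma 1, it is monotone along the sorted heads, and it is either zero or at least $\ell(B)^{-2}$.

Fix a tail $j$ and a direction. For each $w\in\{2^i:i\in\mathbb Z\}$, the heads with residual rate in $[w,2w)$ form an interval. Cut it into blocks of the sorted list, and say that $j$ *joins* these blocks with rate $w_j=w$. The blocks that $j$ joins in one direction are disjoint.

*Definition 2:* The *star network* contains the usual residual arcs of the ordinary arcs. For each block $C$ joined in the forward direction and each $d\in\{1,2,4,\ldots\}$ with $d\le\ell(C)$, it also contains a *star* made of the following zero-cost arcs:

- a main arc between two new nodes, whose flow we denote by $\phi$;
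- an arc of capacity $4w_jd$ from each joining tail $j$ to the start of the main arc;
- an arc from the end of the main arc to each $t\in C$, whose flow $f_t$ is subject to the *share constraint*

$$f_t\le(\ell_t/d)\,\phi.\tag{4}$$

The main and head arcs have capacity equal to the total capacity of the tail arcs. Blocks joined in the backward direction give the same stars with all arcs reversed.

For polynomially bounded data, there are at most $D=O(\log M)$ values of $d$, and the star network has $O(M\log^3M)$ arcs. Write its capacities as $u_e$ and its share constraints as $f_e\le\sigma_ef_{\pi(e)}$. A nonnegative circulation satisfying these constraints is *admissible*. A circulation is *$\delta$-relaxed* if

$$-\delta\le f_e\le2u_e+\delta,\qquad f_e\le2\sigma_ef_{\pi(e)}+\delta,\tag{5}$$

where the last inequality applies to arcs that have a share constraint.

*Remark 1:* No small ordinary network can replace a bundle, even approximately. Suppose that a network can carry $K^2$ units from $K$ tails to $K$ heads, but at most $\beta$ units from any one tail to any one head. Every path from a tail to a head then contains an arc of capacity at most $\beta$, so there are at least $K^2/\beta$ arcs. This is why we use (4).

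> **Algorithm 2** Minimum-Cost Circulation With Bundles
>
> **Input:** a network with bundles and a tolerance $\delta$
> **Output:** the description of an optimal integral circulation
>
> 1. Start from the zero circulation.
> 2. Run Algorithm 1 on each bundle and build the star network.
> 3. For $G=1,2,4,\ldots$, up to a bound on the possible cost decrease, seek a $\delta^2$-relaxed circulation of cost at most $-G/4$ (Lemma 3). If none is returned, stop.
> 4. Let $f$ be the circulation returned for the largest $G$. Add $f/(16D)$ to the description, counting backward arcs negatively.
> 5. Round to a feasible integral circulation (Lemma 4) and go to Step 2.

*Theorem 1:* For a network with bundles of size $M$ and integer data bounded by $M^{O(1)}$, one can deterministically decide feasibility and compute the description of an integral minimum-cost flow in $M^{1+o(1)}$ time. The same bound holds for a maximum flow and a minimum cut.

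The proof needs three lemmas. Call a description *$\beta$-accurate* if some assignment of arc flows respects all capacities, violates conservation by at most $\beta$ at each node, and matches each entry of the description within $\beta$. In error bounds such as $M^{O(1)}\delta$, the exponent does not depend on the tolerance.

*Lemma 2:* Let the current cost exceed the optimum by $\Theta$.

1. The star network has an admissible circulation of cost $-\Theta$.
2. If $f$ is $\delta^2$-relaxed and $\delta\le1$, Step 4 gives an $M^{O(1)}\delta$-accurate description.

*Proof:* The difference between an optimal circulation and the current one is a residual circulation $x$ of cost $-\Theta$. Fix a block $C$ and a direction. Each joining tail has $x_{jt}\le2w_j\ell_t$ for $t\in C$.

Put $a_j=\sum_{t\in C}x_{jt}$, and route this amount through the star with the least $d$ such that $a_j\le4w_jd$. If $d\ge2$, then $2w_jd<a_j\le2w_j\ell(C)$, so this star exists. Summing over the tails assigned to it gives

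$$f_t\le\sum_j2w_j\ell_t\le\frac{\ell_t}{d}\sum_ja_j=\frac{\ell_t}{d}\,\phi.$$

If $d=1$, then (4) holds because $\ell_t\ge1$. This proves Property 1.

For Property 2, consider one star, with tail flows $f_j$ and head flows $f_t$. If $\phi<\delta$, all its flows are $O(M\delta)$ in magnitude, because each is at least $-\delta^2$ and each side sums to $\phi$. We ignore such stars.

Otherwise, put $x_{jt}=f_jf_t/\phi$. This assignment has totals $f_j$ and $f_t$. By (5),

$$-\delta^2\le f_j\le8w_jd+\delta^2,\qquad-\delta\le f_t/\phi\le2\ell_t/d+\delta.$$

Hence $x_{jt}$ is within $M^{O(1)}\delta$ of $[0,16w_j\ell_t]$. Clip it to this interval, and clip the ordinary residual flows to $[0,2u_e]$.

Each bundle arc occurs in at most $D$ stars per direction. After division by $16D$, its change in that direction is at most $w_j\ell_t$, which is within its residual capacity. The ordinary arcs also stay within their capacities. Clipping and ignoring stars alter the totals and node balances by $M^{O(1)}\delta$. ∎

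*Lemma 3:* Consider a network with at most $m$ arcs, costs $\gamma_e$, capacities, and at most one share constraint per arc. Let $G\ge1$ and $0<\delta\le1/4$, and suppose all nonzero data, including $G$ and $\delta$, have magnitude between $m^{-O(1)}$ and $m^{O(1)}$. In deterministic $m^{1+o(1)}$ time, one can either certify that no admissible circulation has cost at most $-G$, or find a $\delta$-relaxed circulation of cost at most $-G/4$.

*Proof:* Add an isolated loop with flow $\tau$ and cost $G$. We continue to write $\gamma^\top f$ for the cost on the original arcs. Let the quantities $z_k$ be

$$1+\tau,\qquad1+f_e,\qquad1+2u_e\tau-f_e,\qquad1+2\sigma_ef_{\pi(e)}-f_e,\tag{6}$$

over all arcs and share constraints. Each has the form $z_k=1+\sum_eR_{ke}f_e$ with at most two terms, counting the loop as an arc.

Put $H=1/(2\delta)\ge2$ and $\varphi(z)=\ln z+1-1/z$. While all $z_k>0$ and $\tau\le2H$, we have $-1<f_e<1+4u_eH$, so all $z_k\le m^{O(1)}$. Fix $V=O(m\log m)$, with $V\ge1$, that bounds $\sum_k\max\{0,\varphi(z_k)\}$ in this region. Define

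$$\Psi=\sum_k\varphi(z_k)-\mu\,(\gamma^\top f+G\tau),\qquad\mu=\frac{2V}{GH}.\tag{7}$$

At the zero circulation, $\Psi=0$.

*The iteration.* Replace each arc $e$ by a path with one edge for each $z_k$ in which it occurs. This gives $O(m)$ edges and does not change the circulations. Apply Fact 2 to this graph with $\varepsilon=\kappa/100$ and $\Gamma=\kappa\varepsilon$.

For each $k$, store a past value $\bar z_k$, initially $1$, and a weight $\omega_k$ between $\varphi'(\bar z_k)$ and $(1+\varepsilon)\varphi'(\bar z_k)$. Edge $(k,e)$ has length $\omega_k|R_{ke}|$ and gradient $-\omega_kR_{ke}$. On one edge of each path, add $\mu$ times the cost of the arc to the gradient.

Push repeatedly. When an edge $(k,e)$ is reported, read the current $z_k$, store it as $\bar z_k$, and set the at most two edges of $k$ accordingly. Stop when a push fails, when $\tau\ge H$, or after $\lceil12V/\Gamma\rceil$ pushes.

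*A failed push is a certificate.* Suppose that $f^*$ is admissible and has cost at most $-G$. Extend it by $\tau=1$, so that its total cost is nonpositive. For $0\le b\le a$ we have $2a+b\le3(2a-b)$. Therefore, for every $k$,

$$\sum_e|R_{ke}|f_e^*\le3\sum_eR_{ke}f_e^*.$$

Multiplying by $\omega_k$ and summing shows that the extended circulation has ratio at most $-1/3$, whatever the weights are. Thus no push fails if $f^*$ exists.

*Each successful push raises $\Psi$.* The added circulation $\Delta$ has total length at most $\Gamma/\kappa=\varepsilon$. Before the push, the reporting rule gives $\omega_k|z_k-\bar z_k|\le2\varepsilon$. Since $\varphi'(z)=z^{-1}+z^{-2}$, we have $\omega_k\ge1/\bar z_k$. Along the whole push, therefore,

$$|z_k-\bar z_k|\le3\varepsilon\bar z_k,\qquad|\varphi'(z_k)-\omega_k|\le7\varepsilon\omega_k.$$

In particular, all $z_k$ stay positive, and a push that starts with $\tau<H$ ends with $\tau\le2H$. Integrating the derivative of (7) along $\Delta$, we find that $\Psi$ increases by at least

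$$-g^\top\Delta-7\varepsilon\sum_{k,e}\omega_k|R_{ke}\Delta_e|\ \ge\ \Gamma/2-7\varepsilon^2\ \ge\ \Gamma/4.$$

*Running time.* Since $\Psi\ge0$ and the linear term of (7) is polynomially bounded, each $\varphi(z_k)\ge-m^{O(1)}$. For $z\le1$ we have $\varphi(z)\le1-1/z$, so each $z_k\ge m^{-O(1)}$. The lengths and gradients can thus be kept to $O(\log m)$ bits, as Fact 2 requires. There are $m^{1+o(1)}$ pushes and reports, and each report causes $O(1)$ operations.

*Output.* If we stop with $\tau\ge H$, then $\Psi\ge0$ gives

$$\gamma^\top f\le V/\mu-GH=-GH/2.$$

If we exhaust the pushes, then $\Psi\ge3V$ and $\tau>-1$ give

$$\gamma^\top f\le-2V/\mu+G\le-GH/2.$$

In both cases, return $f/(2H)$. Its cost is at most $-G/4$, and (5) follows from the positivity of (6) and from $\tau\le2H$. ∎

*Lemma 4:* Let $1/\beta$ be a sufficiently large fixed integer power of $M$. From a $\beta$-accurate description, one can compute in $M^{1+o(1)}$ time the description of a feasible integral circulation whose cost is larger by at most $M^{O(1)}\beta$.

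*Proof:* Round all entries to multiples of $\beta$, clip the ordinary flows and quotas to their ranges, and run Algorithm 1 on each bundle. The assignment that witnesses accuracy can be changed by $O(\beta)$ per tail so that it has exactly these quotas. It then misses each reference by $O(M\beta)$. By Property 1 of Lemma 1, the output of Algorithm 1 misses each reference by at most $M^{O(1)}\beta$. We now have an assignment within the capacities whose total imbalance is $\iota\le M^{O(1)}\beta<1$.

Cut every step of every $p_j$ into blocks. For a block $C$ obtained in this way, let $J$ be the set of tails that produced it. The sum $\sum_{j\in J}p_j$ is constant on $C$; let $h$ be its integer part. Replace the bundle by one node for each such block, with arcs

- from each $j\in J$, with bounds $[0,c_j\ell(C)]$;
- to each $t\in C$, with bounds $[h\ell_t,(h+1)\ell_t]$.

This ordinary network has $O(M\log M)$ arcs and integer bounds. Our assignment satisfies these bounds with imbalance $\iota$. Each of Hoffman's inequalities compares integers and is violated by less than one, so the network is feasible.

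Decompose the difference between a feasible circulation and our assignment into paths and cycles, and add only the paths. This gives a feasible circulation and raises the cost by at most $\iota\sum_e|\gamma_e|$. By Fact 1, we can find an integral circulation that is at least as cheap.

It remains to check that its totals can be realized in the bundles. We use McNaughton's wrap-around rule [15]. For a block $C$, split each head $t$ into $\ell_t$ unit heads that each need $h$ or $h+1$ units, and list those that need $h+1$ first. Deal out the units cyclically, one tail after another. Every unit head gets what it needs. A tail with amount $a\le c_j\ell(C)$ gives at most $\lceil a/\ell(C)\rceil\le c_j$ units to each of them. The blocks of one tail are disjoint, so all capacities $c_j\ell_t$ are respected. The algorithm need not carry out this dealing. ∎

We can now prove Theorem 1.

*Proof:* Let $1/\delta$ be a sufficiently large fixed power of $M$. At Step 2, the optimality gap $\Theta$ is an integer bounded by $M^{O(1)}$. If $\Theta\ge1$, Lemmas 2 and 3 show that Step 3 returns a circulation for some $G>\Theta/2$. Thus the algorithm stops only at an optimum.

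Whenever a circulation is returned, Lemmas 2 and 4 show that Steps 4 and 5 lower the cost by at least

$$\frac{G}{64D}-M^{O(1)}\delta\ \ge\ \frac{G}{128D}.$$

Each round therefore multiplies the gap by at most $1-1/(256D)$. There are $O(\log^2M)$ rounds, and each takes $M^{1+o(1)}$ time.

For a maximum flow, use a return arc of cost $-1$. Between original nodes, the star network has the same reachability relation as the residual network. A search from the source in the final star network, without the return arc, gives a minimum cut. ∎

### C. Exact Load Flattening

We now apply the threshold decomposition of Fujishige [16] and Hochbaum [17] to the charging network, with its lower bounds moved into the supplies. The nodes are divided into parts, and the flows between different parts are fixed and absorbed into the supplies.

For a subset $X$ of a part, let $h(X)$ be its total supply minus the capacity of the arcs from $X$ to the rest of the part. Define

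$$h_\lambda(X)=h(X)-\sum_{t\in X}\ell_t(\lambda-q(t)),\tag{8}$$

where the sum runs over the slots in $X$. Let $\Lambda=\sum_t\ell_t$, and let $Y=(S+N)^{O(1)}$ be a power of two that bounds $|y(t)|$ for all feasible schedules.

> **Algorithm 3** Exact Load Flattening
>
> **Input:** a feasible charging network
> **Output:** optimal loads, quotas, and references
>
> 1. Start with one part containing all nodes, labeled with the interval $[-Y,Y]$.
> 2. In each part, let $\lambda$ be the midpoint of its interval, and find a set $X$ maximizing (8).
> 3. Within the part, fix the arcs leaving $X$ at capacity and the arcs entering $X$ at zero. Make $X$ a part labeled with the upper half of the interval, and give the lower half to the rest.
> 4. Repeat Steps 2 and 3 until the intervals are shorter than $\Lambda^{-2}$.
> 5. In each part, find a feasible flow that gives all its slots the same load.

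*Theorem 2:* Let the data of (3) be integers bounded by $(S+N)^{O(1)}$. In deterministic $(S+N)^{1+o(1)}$ time, one can decide feasibility and, if the problem is feasible, compute

1. the exact optimal load curves;
2. quotas and references such that one pass of Algorithm 1 on each bundle of the charging network gives an exactly optimal schedule;
3. a table from which any power $p_s(t)$ of an optimal schedule can be read in polylogarithmic time.

*Proof:* Feasibility is decided by Theorem 1 after joining all slots to a sink. We show by induction that every optimal flow agrees with the fixed arcs, and that the optimal load of each slot lies in the interval of its part.

Take an optimal flow and a part. The slots of a subset $X$ absorb at least $h(X)$, so

$$h_\lambda(X)\le\sum_{t\in X}\ell_t(y(t)-\lambda)\le\sum_{t\text{ in the part}}\ell_t\max\{0,y(t)-\lambda\}.\tag{9}$$

The first inequality is tight exactly when the arcs leaving $X$ are full and those entering $X$ are empty.

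A residual path from slot $t$ to slot $t'$ implies $y(t')\ge y(t)$, since otherwise sending flow along it would reduce the objective. Consider the nodes reachable within the part from the slots with $y(t)>\lambda$. This set contains no other slots, and no residual arc within the part leaves it. It therefore makes both inequalities in (9) tight, and hence so does every maximizer $X$. It follows that Step 3 fixes the correct flows, that $y\ge\lambda$ on $X$, and that $y\le\lambda$ on the rest. This completes the induction.

Applied to the whole network, the same argument shows that $\sum_{t:y(t)>\lambda}\ell_ty(t)$ is an integer for every real $\lambda$. Each optimal load is thus a fraction with denominator at most $\Lambda$, and distinct loads differ by at least $\Lambda^{-2}$. At Step 5, all slots of a part consequently have the same optimal load, which is determined by the total supply of the part. The required flows exist, and together with the fixed arcs they form an optimal schedule. This gives the first output, and Lemma 1 gives the second.

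For the third output, store the steps of Algorithm 1 on each bundle restricted to each final part. An arc inside a part is found by binary search. An arc between parts is full if its tail lies in the part with the higher interval, and is empty otherwise.

It remains to bound the time. There are $O(\log(S+N))$ rounds, and maximizing (8) is a minimum-cut problem. The restriction of a bundle to a part is again a bundle, so the total size never grows. In Step 3, a tail $j\in X$ loses supply $c_j\ell(B\setminus X)$, and a head $t\notin X$ gains $\ell_t\sum_{j\in A\cap X}c_j$. These updates take linear time. In Steps 2 and 5, each part has integer data after scaling by its own polynomially bounded denominator. Each such step is therefore one application of Theorem 1 to the union of the parts. ∎

*Remark 2:* An explicit schedule has $\sum_s|W_s|$ entries, so a compact output is necessary for this time bound. Once the coordinator has distributed the quotas and references, each PHEV performs only the water-filling step of [1].

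### D. Load Flattening in a Radial Grid

Now let the transformers form a rooted tree and share one time grid, and let $N$ count the slots of all of them. The load $y(t)$ in a slot of a transformer is $q(t)$ plus the power drawn at that time by all sessions at or below it. With weights $\rho_t\ge0$, targets $\eta_t$, and ratings $P_t$, the problem becomes

$$\min\ F=\sum_t\rho_t\ell_t(y(t)-\eta_t)^2\qquad\text{subject to (1), (2), and }y(t)\le P_t.\tag{10}$$

*Theorem 3:* Let the data of (10) be integers bounded by $(S+N)^{O(1)}$, and fix $k>0$. In deterministic $(S+N)^{1+o(1)}$ time, one can decide feasibility and, if the problem is feasible, compute quotas and references of a schedule that satisfies all constraints exactly and has cost within $(S+N)^{-k}$ of the optimum.

*Proof:* Join each slot by an ordinary arc to the simultaneous slot of the parent transformer, or to a sink if there is no parent. This arc carries $x_t=\ell_t(y(t)-q(t))$ and has bounds $[0,\ell_t(P_t-q(t))]$. Theorem 1 decides feasibility and gives an initial integral flow. We have

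$$F(x+z)=F(x)+\nabla F(x)^\top z+U(z),\qquad U(z)=\sum_t\rho_tz_t^2/\ell_t.$$

Let $1/\delta$ be a large fixed integer power of $S+N$, and suppose the entries of the current $x$ are multiples of $\delta$. Replace each $z_t^2$ by its linear interpolant $\psi(z_t)$ at $0,\pm\delta,\pm2\delta,\pm4\delta,\ldots$, which satisfies $z^2\le\psi(z)\le2z^2+\delta^2$. Round the slopes of the resulting convex arc costs down to multiples of $\delta$. Each cost is then represented by $O(\log(S+N))$ parallel arcs. After scaling, Theorem 1 minimizes this model over all feasible flows, and the entries of its solution $x'$ are again multiples of $\delta$.

Let $x^*$ be optimal for (10), and compare $x'$ with the feasible point $x+z$, where $z=(x^*-x)/2$. Up to an error of $(S+N)^{O(1)}\delta$,

$$F(x')\le F(x)+\nabla F(x)^\top z+2U(z)=\tfrac12\bigl(F(x)+F(x^*)\bigr).$$

Each repetition thus halves the gap, up to this error. For small enough $\delta$, $O(\log(S+N))$ repetitions give the stated accuracy. ∎

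## IV. Numerical Examples

The following examples use one LVT and slots of unit length. They were worked by hand, and the algorithms have not been implemented.

### A. Different Arrival Times

Take three slots with $q=0$ and two PHEVs with windows $\{1,2\}$ and $\{2,3\}$. Each needs 3 units and has power limit 3. One pass of water filling against $q$ gives $(1.5,2.25,2.25)$ or its mirror image, depending on the order. The optimum is $(2,2,2)$, so neither order is optimal.

### B. A Trip Between Two Sessions

Take $q=(4,1,2,0)$ and power limits of 2. PHEV 1 has sessions $\{1\}$ and $\{3,4\}$. It needs 4 units, at least one of them before its trip in slot 2. PHEV 2 has window $\{2,3,4\}$ and needs 4 units.

Every feasible schedule has $y(1)\ge5$, $y(2)\le3$, and total load 15. Under these conditions, the best curve is $(5,3,3.5,3.5)$. To attain it, give PHEV 1 quota 1 in block $\{1\}$ and PHEV 2 quota 2 in block $\{2\}$. In block $\{3,4\}$, use quotas 3 and 2 and references $(1.5,3.5)$. Algorithm 1 then assigns $(1,2)$ to PHEV 1 and $(0.5,1.5)$ to PHEV 2, which meets the references exactly.

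## V. Conclusion

With suitable quotas and reference curves, water filling is optimal for vehicles that charge several times, at several transformers, and under battery bounds. For polynomially bounded integer data, these signals can be computed exactly in almost-linear time. A radial grid with capacity limits can be handled in the same time to inverse-polynomial accuracy.

The method is offline, uses a central coordinator, and does not cover discharging to the grid. The subpolynomial factors inherited from [7] and [13] are large, so the improvement is asymptotic.
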